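# The critical step size of the Metropolis algorithm for hard disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local Metropolis algorithm for $N$ hard disks of diameter $\epsilon\le 1/2$, with centers in $[-1,1]^2$ and step size $h\le\epsilon/2$. Diaconis, Lebeau and Michel proved that it has a spectral gap for small $h$ when $N\epsilon$ is small. We show that the number of disks at which the gap is first lost is, up to absolute constants,
$$N_*=\frac1\epsilon\,\frac{\log(\epsilon/h)}{\log(1+\epsilon^2/h)} .$$
More precisely, there is a gap for $N\le cN_*$, and there is none for $CN_*\le N\le N_{\max}-CN_*$, where $N_{\max}$ is the capacity of the box. We also show that the least density of a plane packing of equal disks in which consecutive contacts on each disk are at most $\pi-\theta$ apart is of order $\theta\log(1/\theta)$ as $\theta\to0$.

## 1. Introduction and results

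### The problem of hard disks

Let
$$\mathcal O_{N,\epsilon}=\{X=(x_1,\dots,x_N)\in([-1,1]^2)^N:\ |x_i-x_j|>\epsilon\text{ for }i\ne j\},$$
and let $\mu$ be the uniform probability on this set. We write $N_{\max}=N_{\max}(\epsilon)$ for the largest $N$ for which it is not empty.

One step of the algorithm of [7] picks an index $i$ uniformly and proposes for $x_i$ a uniform point of the disk $B(x_i,h)$. The proposal is accepted if the resulting configuration is in $\mathcal O_{N,\epsilon}$. Otherwise nothing moves. Let $t_h$ be the kernel of this chain and $T_h$ the corresponding self-adjoint operator on $L^2(\mu)$. The spectral gap is
$$g(N,\epsilon,h)=\inf\{\langle u-T_hu,u\rangle_{L^2(\mu)}:\ \operatorname{Var}_\mu u=1\}.$$

Diaconis, Lebeau and Michel [3, 8] found a constant $\alpha>0$ such that, if $N\epsilon\le\alpha$, then $h^{-2}g$ has a positive limit as $h\to0$. For small $h$ they also proved convergence in total variation, uniformly in the starting point. Their hypothesis does not involve $h$, and it forces the density to tend to zero with $\epsilon$.

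**Question.** For a given step $h$, how far can the condition $N\epsilon\le\alpha$ be relaxed?

For $0<\epsilon\le1/2$ and $0<h\le\epsilon/2$, set
$$N_*=\frac1\epsilon\,\frac{\log(\epsilon/h)}{\log(1+\epsilon^2/h)}. \tag{1}$$

**Theorem 1.** *There are absolute constants $c_1,C_1>0$ such that, for all $0<\epsilon\le1/2$ and $0<h\le\epsilon/2$:*

*i) If $1\le N\le c_1N_*$, then $g(N,\epsilon,h)>0$, and $\sup_X\|t_h^n(X,\cdot)-\mu\|_{TV}$ tends to $0$ exponentially fast in $n$.*

*ii) If $C_1N_*\le N\le N_{\max}-C_1N_*$, then $g(N,\epsilon,h)=0$, and $\sup_X\|t_h^n(X,\cdot)-\mu\|_{TV}=1$ for every $n$.*

For $h\le\epsilon^3$ one has $N_*\le2/\epsilon$. The conclusions of [3] therefore fail for every $\epsilon\le 1/2$ and every $N$ between $2C_1/\epsilon$ and $N_{\max}-2C_1/\epsilon$.

The quantity $h^2\langle u-T_hu,u\rangle$ is nondecreasing in $h$. Hence there is a critical step $h_c(N,\epsilon)$ such that $g=0$ for $h<h_c$ and $g>0$ for $h>h_c$. The symbol $\asymp$ means equality up to absolute constant factors.

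**Corollary.** *There are absolute constants $c,C>0$ such that:*

*a) if $C\le N\epsilon\le\log(1/\epsilon)$, then $\epsilon^{2+C/(N\epsilon)}\le h_c\le C\epsilon^{2+c/(N\epsilon)}$;*

*b) if $N\epsilon\ge\log(1/\epsilon)$ and $\phi=N\epsilon^2\le c$, then $h_c\asymp\epsilon\,\phi/\log(1/\phi)$.*

### Stable packings

A *packing* is a nonempty set of points with mutual distances at least $1$, in the plane or in a square. The *contact directions* of one of its points $p$ are the vectors $q-p$, for points $q$ of the packing at distance $1$. In a square we add the outer normals of the sides containing $p$. The packing is *$\theta$-stable* if at every point the angles between consecutive contact directions are at most $\pi-\theta$.

Let $\Delta(\theta)$ be the infimum of the lower densities (points per unit area) of $\theta$-stable packings of the plane.

**Theorem 2.** *For $0<\theta\le1/2$, one has $\Delta(\theta)\asymp\theta\log(1/\theta)$. The upper bound is realized by periodic packings.*

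The relation between stability and density goes back to L. Fejes Tóth [4]. Each Voronoi cell has area $O(1/\theta)$, which gives $\Delta(\theta)\ge c\theta$. Böröczky [1] showed that stable packings can be arbitrarily sparse, using long bridges bounded by two convex rows of disks.

Kahle [6] fitted these bridges into a square. He obtained, along a sequence of radii, configurations with $N\epsilon$ bounded that are frozen for sufficiently small $h$. Höllmer, Noirault, Li, Maggs and Krauth [5] related the step needed to leave such a packing to its largest contact angle. Their circular bridges, at density $\phi$, have $\theta$ of order $\phi^2$. This corresponds to $\Delta(\theta)=O(\sqrt\theta)$ and to steps of order $\epsilon\phi^2$. We know of no better earlier bounds, and Theorem 2 shows that neither $\theta$ nor $\sqrt\theta$ is the right order.

Our construction borrows Böröczky's pair of convex rows. Rows carried by disks that each touch two of their members also appear, with unequal radii, in Dennis and Corwin [2]. The new idea is to iterate, building bridges out of bridges.

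Put $\kappa=h/\epsilon$ and take $\epsilon$ as unit of length. A bridge of length $r$ must open to a width $\kappa r^2$, so its two sides can themselves be bridges of length about $\kappa r^2$. Each generation squares $\kappa r$ and doubles the number of disks, which leads to (1). The lower bound shows that this doubling cannot be avoided.

All our results are planar. Part i) gives no estimate of the size of the gap. Part ii) comes from sets of small measure, so it says nothing about typical starting points.

Sections 2 and 3 prove the lower bound in Theorem 2 and part i) of Theorem 1. Sections 4 and 5 contain the construction, and Section 6 completes the proofs.

### Notation

We rescale so that the diameter is $1$, the box is $Q=[0,L]^2$ with $L=2/\epsilon$, and the step is $\kappa=h/\epsilon\le1/2$. Then
$$N_*\asymp \frac{L\log(1/\kappa)}{1+\log(1/(\kappa L))}\quad\text{if }\kappa L\le1,\qquad N_*\asymp\kappa L^2\log(1/\kappa)\quad\text{if }\kappa L\ge1. \tag{2}$$
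In particular $cL\le N_*\le CL^2$, and $N_*\asymp L$ for $\kappa\le L^{-3/2}$. Changing $\kappa$ by a bounded factor changes $N_*$ by a bounded factor. The letters $c,C$ denote positive absolute constants.

## 2. A maximum principle and a counting estimate

Let $Z\subset\mathbb R^2$ be closed and nonempty. In this section we assume:

**(M)** For every $z\in Z$ and every open disk $D$ of radius $2/\kappa$ with $z\in\partial D$, the set $Z$ meets $D\cap B(z,10)$.

Considering a nearest point of $Z$ shows that every point of the plane is within $2/\kappa$ of $Z$.

Next let $f$ be a polynomial of degree at most two, with $|\nabla f|\ge1$ and Hessian at least $-\kappa/2$. With $\nu=\nabla f(z)/|\nabla f(z)|$, one has $f(z+v)>f(z)$ on the disk $\{v:\nu\cdot v>\kappa|v|^2/4\}$, whose radius is $2/\kappa$. Hence
$$\text{for every }z\in Z\text{ there is }z'\in Z\text{ with }|z'-z|<10\text{ and }f(z')>f(z). \tag{3}$$

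Let $P$ be a locally finite set such that every point of $Z$ is within distance $5$ of $P$. An *$r$-rectangle* is an open axis-parallel rectangle, centered at a point of $Z$, with half-sides $r$ and $6r$ in either order. Let $m(r)$ be the least number of points of $P$ in an $r$-rectangle.

**Lemma 1.** *One has $m(r)\ge cr$ for $r\ge10$. Moreover, if $0<\eta\le1/10$, $\kappa r\le1$ and $s:=\kappa\eta^2r^2/400\ge10/\eta$, then*
$$\frac{m(r)}r\ge2(1-3\eta)\frac{m(s)}s .$$

*Proof.* Call *chain* a finite sequence in $Z$ with consecutive distances less than $10$. The set of points chained to a given $z\in Z$ is closed. It is not compact, by (3) with $f$ linear. So for each $j\ge1$ there is a point of $Z$ whose distance to $z$ lies in $[20j,20j+10)$. These points and $z$ are close to distinct points of $P$, and the first claim follows.

For the second claim, consider the $r$-rectangle $\{|x|<r,\ |y|<6r\}$, with $0\in Z$. We must find in it $2(1-3\eta)r/s$ disjoint $s$-rectangles. Note that $6s\le\eta r$, and put $\sigma=2s+20\le2(1+\eta)s$. Let $Y$ be the closed set of points joined to $0$ by a chain contained in the strip $|x|\le(1-\eta)r$.

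Suppose first that $Y$ has a point with $|y|>5r$, say $y>5r$. For each integer $0\le j\le5r/\sigma$, it then has a point with $|y-j\sigma|<10$. The $s$-rectangles of height $2s$ centered at these points are disjoint and lie in the given rectangle. Their number is at least $5r/\sigma\ge2r/s$.

Suppose now that $Y\subset\{|y|\le5r\}$, so that $Y$ is compact. By (3) with $f=\pm x$, it comes within less than $10$ of both sides of the strip. Therefore the slices
$$Y_a=Y\cap\{|x-a|<10\},\qquad a\in-(1-\eta)r+\sigma\mathbb Z,\quad|a|\le(1-\eta)r,$$
are nonempty. There are at least $(1-2\eta)r/s$ of them. Call a slice *thin* if any two of its ordinates differ by less than $12s$.

We claim that two thin slices $Y_a,Y_b$ cannot have $b-a\ge\eta r$. If they do, choose an affine function $l$ such that $l(a)$ is an ordinate of $Y_a$ and $l(b)$ is an ordinate of $Y_b$. Its slope is at most $10/\eta$ in modulus. Put
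$$f_\pm=\pm(y-l(x))+\tfrac\kappa4(x-a)(b-x).$$
By (3), the maximum of $f_\pm$ on $Y\cap\{a\le x\le b\}$ is attained in $Y_a\cup Y_b$. It is thus at most $12s+100/\eta+5\kappa r\le22s+5$. But $Y$ has a point with abscissa within $10$ of $(a+b)/2$, and at that point
$$\max(f_+,f_-)\ge\tfrac\kappa4\left(\tfrac14\eta^2r^2-100\right)\ge25s-13.$$
This is a contradiction, since $s\ge100$.

So at most $\eta r/\sigma+1\le\eta r/s$ slices are thin. Every other slice contains the centers of two disjoint $s$-rectangles of width $2s$. Rectangles from different slices are disjoint, and all of them lie in the given rectangle. ∎

**Proposition 1.** *For $10\le r\le1/\kappa$,*
$$m(r)\ge\frac{c\,r\log(1/\kappa)}{1+\log(1/(\kappa r))}. \tag{4}$$
*If $\kappa\le1/10$, the lower density of $P$ is at least $c\kappa\log(1/\kappa)$.*

*Proof.* Put $\eta_k=2^{-k}/10$, $r_0=r$, $r_{k+1}=\kappa\eta_k^2r_k^2/400$ and $u_k=\log(1/(\kappa r_k))$. Then $u_{k+1}=2u_k+\log(40000\cdot4^k)$, so there is an absolute $C_0$ with
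$$u_k+\log(100\cdot2^k)\le C_02^k(1+u_0)\qquad(k\ge0).$$
Let $n$ be the largest integer with $C_02^n(1+u_0)\le\log(1/\kappa)$. If $n\le0$, then (4) follows from $m(r)\ge cr$. Otherwise $r_k\ge100\cdot2^k$ for $k\le n$, and Lemma 1 gives
$$\frac{m(r)}r\ge2^n\prod_{k<n}(1-3\eta_k)\,\frac{m(r_n)}{r_n}\ge c\,2^n .$$
This proves (4). For the density, note that every open axis-parallel square of side $16/\kappa$ contains a $(1/\kappa)$-rectangle. ∎

*Proof of the lower bound in Theorem 2.* Let $Z=P$ be a $\theta$-stable packing of the plane, and let $\kappa=\theta/5$. For any unit vector $\nu$, each point has a contact direction $v$ with $\nu\cdot v\ge\sin(\theta/2)>\kappa/4$. So (M) holds and Proposition 1 applies. ∎

## 3. Existence of the spectral gap

We prove Theorem 1 i). We may assume $L\ge10$, since otherwise $c_1N_*<1$ for small $c_1$.

A *closed configuration* is an $X\in Q^N$ with $|x_i-x_j|\ge1$ for $i\ne j$. A *move* replaces one $x_i$ by a point $y\in Q$ with $|y-x_i|<\kappa$ and $|y-x_j|>1$ for all $j\ne i$. A move remains a move when $\kappa$ increases, so we may also assume $\kappa\le1/10$. A disk is *isolated* if its center is at distance more than $5$ from all the others.

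**Lemma 2.** *Fix a closed configuration and an index $i$. Suppose that a path in $Q$ stays at distance more than $1$ from the non-isolated $x_j$, $j\ne i$, and that its ends are at distance more than $3$ from the isolated $x_j$, $j\ne i$. Then disk $i$ can be carried by moves from one end of the path to the other, the other disks staying fixed.*

*Proof.* Consider the closed axis-parallel squares of side $3$ centered at the isolated $x_j$, $j\ne i$. They are disjoint, and each is at distance more than $2$ from all other centers. Since $L>3$, the part of the boundary of each square that lies in $Q$ is connected. Reroute the path along these boundaries, and cut it into steps shorter than $\kappa$. ∎

**Lemma 3.** *If $N\le c_1N_*$ with $c_1$ small enough, then from every closed configuration a finite sequence of moves leads to one in which all disks are isolated.*

*Proof.* Among the reachable configurations choose one with the fewest non-isolated disks. Suppose that the set $S$ of their centers is not empty.

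Let $\Pi:\mathbb R^2\to Q$ be the folding map defined by the reflections in the sides of $Q$. It is $1$-Lipschitz, and $|\Pi z-x|=\operatorname{dist}(z,\Pi^{-1}x)$ for $x\in Q$. Put $P=\Pi^{-1}\{x_1,\dots,x_N\}$ and $\tilde S=\Pi^{-1}S$.

Call a point *vacant* if it is at distance more than $5$ from $P$. Let $U$ be the union of those components of $\{\operatorname{dist}(\cdot,\tilde S)>1\}$ that contain a vacant point, and let $Z=\mathbb R^2\setminus U$. The set $Z$ is closed, contains the closed unit disks centered on $\tilde S$, and lies within distance $5$ of $P$.

We show that $Z$ satisfies (M). Suppose that (M) fails for $z$ and $D$. The convex set $D\cap B(z,10)$ lies in one component $U_0$ of $U$, and $z\in\partial U_0$. Hence $z=x+\nu$ with $x\in\tilde S$ and $|\nu|=1$. The unit disk around $x$ misses $D$, so $D$ has center $x+\rho\nu$, where $\rho=1+2/\kappa$.

Let $y\in\tilde S$ with $\Pi y\ne\Pi x$, so that $|y-x|\ge1$. If $|y-x|\le3$, the unit disk around $y$ also misses $D$. This means $2\rho\,\nu\cdot(y-x)\le|y-x|^2$. For $\kappa/2\le t\le2$ we get
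$$|x+t\nu-y|^2\ge(1-t/\rho)|y-x|^2+t^2\ge1+t(t-1/\rho)>1 .$$
The same conclusion is obvious if $|y-x|>3$.

The disk at $\Pi x$ can therefore make a move to $\Pi(x+\kappa\nu/2)$. Follow the segment from $x+\kappa\nu/2$ to $x+2\nu\in U_0$, and then a path in $U_0$ to a vacant point. Lemma 2, applied to the folded path, carries the disk to a position where it is isolated. The disks that were isolated remain so. This contradicts minimality, and (M) is proved.

The density of $P$ is at most $N/L^2$, and an $L$-rectangle contains at most $CN$ points of $P$. Apply Proposition 1, using (4) with $r=L$ if $\kappa L\le1$ and the density bound otherwise. By (2) we obtain $N\ge cN_*$, which is false if $c_1<c$. ∎

*Proof of Theorem 1 i).* Fix a configuration $X^*$ of isolated disks, and let $X$ be another one. Since $N\le Cc_1L^2$, for small $c_1$ we can choose $N$ points of $Q$ at distance more than $5$ from each other and from all points of $X$ and $X^*$. By Lemma 2 we can carry the disks of $X$ to these points one at a time, and then to $X^*$.

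Together with Lemma 3, this joins every closed configuration $X_0$ to $X^*$ by a sequence of moves in which each disk takes part. The sequence can be lengthened at will by trivial moves at $X^*$.

The distance inequalities defining a move are strict. They persist if $X_0$ is replaced by a nearby $X\in\mathcal O_{N,\epsilon}$ and each target is perturbed slightly within $Q$. So $X_0$ has a neighborhood on which, for each large $n$,
$$t_h^n(X,\cdot)\ge a\,\mu(\cdot\cap V),$$
where $V$ is a neighborhood of $X^*$ and $a=a(X_0,n)>0$. The closed configurations form a compact set, so one choice of $n,a,V$ works for all $X$.

Doeblin's argument now gives exponential convergence in total variation, uniformly in $X$. Thus the operators $u\mapsto T_h^nu-\int u\,d\mu$ tend to $0$ in norm on $L^\infty$. They do so on $L^1$ by symmetry, and on $L^2$ by interpolation. Hence $g>0$. ∎

## 4. A hierarchy of frames

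We first construct a network of segments, which Section 5 will replace by disks. Let $\delta>0$ be a small absolute constant, and put $K=\delta^{-2}$. The constants implicit in $O(\cdot)$ never depend on $\delta$.

A *beam* is a polygonal line in $Q$ whose edges, taken in order, all make an angle at most $6\delta$ with the same coordinate direction. It is *horizontal* or *vertical* accordingly. The *slant* of an edge is its signed angle with that axis, counted counterclockwise. The interior vertices of a beam are its *joints*.

A *wall edge* is an edge that ends perpendicularly on a side of $Q$. For a wall edge $e$, let $\hat e$ be the union of $e$ and its mirror image in that side. For other edges let $\hat e=e$. Put
$$a(e)=\arcsin(\kappa|\hat e|/2).$$
This is the angle between $\hat e$ and a circular arc of radius $1/\kappa$ with the same ends.

**Definition.** Let $0\le\zeta\le\delta/10$. A *$(w,s,\zeta)$-frame* is a nonempty finite family of beams with the following properties.

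- **(F1)** Each joint is an end of exactly one other beam, its *strut*, which has the other orientation. Beams have no other common points. Each end of a beam is either a joint of another beam or the foot of a wall edge.
- **(F2)** Edge lengths lie in $[w,s]$. Disjoint edges are at distance at least $w$. An edge is at distance at least $w$ from each side of $Q$ for which it is not a wall edge. The projection of a beam on its axis has length at most $1/\kappa$.
- **(F3)** At a joint with edges $e,e'$, the angle containing the strut equals $\pi+\omega$, with $\omega\ge a(e)+a(e')$.
- **(F4)** The slants of each beam all lie within $\zeta$ of one of the sets $[-2\delta,2\delta]$, $\{5\delta\}$, $\{-5\delta\}$. Each beam has an *oblique end*. This is an end at a joint such that the slant of the end edge is at distance at least $\delta-2\zeta$ from the interval spanned by the slants of the two edges of that joint.

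Note that (F3) gives $\omega\ge\kappa w$. Condition (F4) will be used only to adjust the lengths of the beams to whole numbers of disks.

**Lemma 4.** *There is an absolute constant $C_2$ with the following property. Let a $(w,s,\zeta)$-frame have total length $\Lambda$, and suppose that*
$$K\kappa s^2\le w',\qquad Kw'\le s',\qquad Ks'\le w,\qquad\zeta':=\zeta+C_2\kappa s\le\delta/10 .$$
*Then there is a $(w',s',\zeta')$-frame of total length at most $2\bigl(1+O(\kappa s+w'/s')\bigr)\Lambda$. Each of its beams either has at least two joints, or is a single edge with both ends at joints.*

*Proof.* **Doubling.** Let $\gamma$ be a horizontal beam. Replace each edge $e$ by the convex arc of radius $1/\kappa$ with the same ends as $\hat e$, keeping the part in $Q$. Translate the result by $(0,2w')$ and call it $\gamma^+$. Concave arcs and the translation $(0,-2w')$ give $\gamma^-$. Vertical beams are treated in the same way. The arcs deviate from the edges by $O(\kappa s^2)=O(w'/K)$ in position and by $O(\kappa s)$ in direction.

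Let $v$ be a joint of $\gamma$, with edges $e,e'$. By symmetry we may assume that $\gamma$ is horizontal and that the strut $\sigma$ comes from below. Then the slant of $\gamma$ increases by $\omega$ at $v$, from left to right. The slant of $\gamma^+$ increases at its corner by $\omega-a(e)-a(e')\ge0$.

The curves $\sigma^\pm$ cross $\gamma^-$ at the points
$$p_\pm=v+(\pm2w',-2w')+O(\delta w').$$
Stop $\sigma^\pm$ at $p_\pm$. Replace the part of $\gamma^-$ between $p_-$ and $p_+$ by a concave arc of radius $1/\kappa$.

**Rungs.** Divide each old edge into equal parts of length between $s'/4$ and $s'/2$. Through each division point interior to an edge of $\gamma$, draw a segment of the other orientation from $\gamma^-$ to $\gamma^+$. At each joint draw one more, starting at the corner of the curve opposite to the strut. These *rungs* have slant $5\delta$, unless the slants of $\gamma$ are near $5\delta$, in which case they have slant $-5\delta$.

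Finally, replace each curve by the inscribed polygon whose vertices are its ends, the ends of the rungs, and the points $p_\pm$. If the curve ends on a side of $Q$, replace the last edge by the perpendicular to that side from the last joint. The new frame consists of these polygons and the rungs.

**Verification.** The rungs have length $(4+O(\delta))w'$. The two edges between $p_-$ and $p_+$ have length $(2+O(\delta))w'$. The other edges have lengths between $s'/5$ and $s'$. Everything lies within $3w'$ of the old frame, whose disjoint edges are at least $K^2w'$ apart. This gives (F1), (F2) and the last assertion of the lemma. There are at most $4\Lambda/s'$ rungs, which gives the bound on the length.

For each new edge $f$ other than a rung, $\hat f$ is a chord of one of the arcs. At an end of a rung, the adjacent edges $f,f'$ belong either to one arc, or to two arcs meeting at a corner that turns the same way as they do. The polygon therefore turns there by at least $a(f)+a(f')$, in the direction required by (F3).

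It remains to check (F3) at $p_\pm$. Let $v^-=v-(0,2w')$ be the corner that was removed. In the triangle $p_-v^-p_+$, the exterior angle at $v^-$ is at least $\omega$, and both sides at $v^-$ have length $(2+O(\delta))w'$. So both other angles are at least $\omega/3$.

The two new edges at $p_-$ have the directions of $p_-v^-$ and $p_-p_+$, up to $O(\kappa s')$. Hence the slant increases at $p_-$ by at least $\omega/3-O(\kappa s')$. The same holds at $p_+$. Since $\omega\ge\kappa w\ge K\kappa s'$, this exceeds the required amount, which is $O(\kappa s')$.

The slant of an edge of a new polygon is within $O(\kappa s)$ of the slant of the corresponding old edge. Between $p_-$ and $p_+$, it is within $O(\kappa s)$ of the interval spanned by the slants of $e$ and $e'$. So the polygons inherit (F4), with $\zeta'$ in place of $\zeta$. Both ends of each rung are oblique, by the choice of its slant. ∎

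**Proposition 2.** *If $\kappa$ is small enough and $L\ge\kappa^{-2/3}$, there is a $(w,s,\delta/10)$-frame of total length at most $CN_*$ with*
$$K\kappa^{-1/2}\le w\le s\le K^4\kappa^{-1/2},$$
*whose beams are of the two kinds described in Lemma 4.*

*Proof.* We begin with a double pinwheel in the square $[-3,3]^2\subset\mathbb C$. Define $z_1,z_2,z_3$ by
$$(i-1)z_1=3e^{-i\delta}+e^{-2i\delta},\qquad z_2=z_1+3e^{-i\delta},\qquad z_3\in\mathbb R\,(1-i)e^{-i\delta},\quad\operatorname{Re}z_3=\operatorname{Re}z_2 .$$
Up to $O(\delta)$ these points are $-2-2i$, $1-2i$ and $1-i$. Take the two beams with vertices
$$(-3+i\operatorname{Im}z_1,\ z_1,\ z_2,\ iz_1)\qquad\text{and}\qquad(z_2,\ z_3,\ iz_3),$$
together with their images under quarter turns about $0$.

Their successive slants are $0,-\delta,-2\delta$ and $0,-\delta$. At each joint the beam turns right by $\delta$ and the strut is on its left. The end $iz_1$ of the first beam and the end $z_2$ of the second are oblique, with $\zeta=0$.

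Let $\tau_*>0$ be small in terms of $\delta$. Put $M=\lceil\kappa L/\tau_*\rceil$ and $s_0=L/M$. Scale the pinwheel to a square of side $s_0$, and tile $Q$ with $M^2$ copies obtained by successive reflections. Merge the wall edges that meet on the common sides of tiles. This gives an $(s_0/K,s_0,0)$-frame of length $O(ML)$.

Define sequences by $w_k=s_k/(2^kK)$ and $w_{k+1}=K\kappa s_k^2$. Then $\tau_k=\kappa s_k$ satisfies $\tau_{k+1}=2^{k+1}K^2\tau_k^2$ and $\tau_0\le\tau_*$. For small $\tau_*$ this gives
$$\tau_k=2^{-k-2}K^{-2}(4K^2\tau_0)^{2^k}\le\tau_0^{2^{k-1}} .$$
It also gives $Ks_{k+1}\le w_k$ for all $k$, and $C_2\sum\tau_k\le\delta/10$. So Lemma 4 can be applied repeatedly. Since $\sum(\tau_k+w_k/s_k)$ is bounded, the $k$-th frame has length at most $C2^kML$.

Our assumptions give $w_0\ge K^3\kappa^{-1/2}$. Let $n$ be the last index with $w_n\ge K^3\kappa^{-1/2}$. Apply Lemma 4 to the $n$-th frame with $w'=\max(w_{n+1},K\kappa^{-1/2})$ and $s'=Kw'$. Its hypotheses hold, and the resulting frame has the required scales.

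From $\kappa\le\tau_n\le\tau_0^{2^{n-1}}$ we get $2^n\le2\log(1/\kappa)/\log(1/\tau_0)$. The final length is therefore at most $CML\log(1/\kappa)/\log(1/\tau_0)$. If $M=1$, then $\tau_0=\kappa L$. If $M>1$, then $M\le2\kappa L/\tau_*$. In both cases (2) gives the bound $CN_*$. ∎

## 5. From frames to stable packings

Each beam will become two rows of disks, held apart by copies of the following cluster.

**Lemma 5 (the spacer).** *There are a number $W\in(4,5)$ and a set $\Sigma$ of nine points which, together with the eight row points $(j,\pm W/2)$, $j\in\{\pm\frac12,\pm\frac32\}$, form a packing with these properties.*

*a) $\Sigma$ contains the four apexes $(\pm1,\pm(W-\sqrt3)/2)$. Its other points are interior to the rectangle that they span.*

*b) At each point of $\Sigma$, the angles between consecutive contact directions are less than $\pi$.*

*c) If the row points are perturbed slightly, $\Sigma$ can be perturbed, smoothly in their positions, so that all its contacts are kept.*

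*Proof.* Let $\psi_\pm=\pi/6\pm\chi$ and $H(\psi)=\sin\psi+\sqrt{1-(1-\cos\psi)^2}$. Up to a vertical translation, $\Sigma$ consists of
$$(0,0),\quad(\pm\cos\psi_+,\sin\psi_+),\quad(\pm\cos\psi_-,-\sin\psi_-),\quad(\pm1,H(\psi_+)),\quad(\pm1,-H(\psi_-)),$$
and $W=H(\psi_+)+H(\psi_-)+\sqrt3$. Thus two unit triangles share a vertex. Each of their four other vertices is joined by a unit *leg* to an apex, and each apex touches two row points. This makes $18$ contacts.

For $\chi=0$ one has $H\approx1.491$ and $W\approx4.714$, and all other distances from points of $\Sigma$ exceed $1$. Up to symmetry, the contact directions are then:

| Point | Contact directions |
|---|---|
| $(0,0)$ | $30^\circ,\ 150^\circ,\ 210^\circ,\ 330^\circ$ |
| $(\sqrt3/2,\ 1/2)$ | $82.3\ldots^\circ,\ 210^\circ,\ 270^\circ$ |
| $(1,H)$ | $60^\circ,\ 120^\circ,\ 262.3\ldots^\circ$ |

So a) and b) hold for small $\chi$.

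For c) we apply the implicit function theorem to $18$ equations in $18$ unknowns. Consider an infinitesimal motion of $\Sigma$ that preserves the contacts, with the rows fixed. It fixes the apexes. The right triangle then rotates about the intersection $J=(J_1,J_2)$ of the lines carrying its legs, and the left triangle rotates about $(-J_1,J_2)$. If $J_1J_2\ne0$, the two rotations give the origin the same velocity only when both vanish.

The upper and lower legs on the right lie on lines meeting the horizontal axis at $\xi(\psi_+)$ and $\xi(\psi_-)$, where
$$\xi(\psi)=\cos\psi-\frac{\sin\psi\,(1-\cos\psi)}{\sqrt{1-(1-\cos\psi)^2}} .$$
This function is strictly decreasing, and $\xi(\pi/6)>0$. So $J_1\ne0$ and $J_2\ne0$ for small $\chi>0$. Fix such a $\chi$. ∎

The spacer is fixed before $\delta$ is chosen. Define $\beta\in(0,\pi/6)$ by $W+2\sin\beta=5$, and put $b=W/2+\cos\beta$.

**Proposition 3.** *There are absolute constants $\kappa_0,L_0,C$ such that, for $\kappa\le\kappa_0$ and $L\ge L_0$, the square $Q$ contains a $2\kappa$-stable packing of at most $CN_*$ points. This packing is a limit of configurations in $Q$ with all distances greater than $1$. Its preimage under the folding map $\Pi$ is a $2\kappa$-stable packing of the plane.*

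*Proof.* It suffices to obtain stability $c\kappa$ under the assumptions of Proposition 2. Indeed, we may then replace $\kappa$ by $\max(2\kappa/c,L^{-3/2})$, which multiplies $N_*$ by a bounded factor.

Take the frame of Proposition 2, and put $\vartheta=\delta/s^2\ge\delta K^{-8}\kappa$. An *arch* is a polygonal line of unit links that turns by $\vartheta$, always in the same direction, at each interior vertex. An arch of $n\le3s$ links has a chord of length
$$\ell(n)=\frac{\sin(n\vartheta/2)}{\sin(\vartheta/2)}=n+O(\vartheta^2s^2n).$$
Its vertices are within $O(\delta)$ of the points dividing the chord into $n$ equal parts. Its links make angles $O(\delta/s)$ with the chord.

Call an edge *inner* if both its endpoints are joints of its own beam. Call it *terminal* if it contains an end of its beam situated at a joint. The remaining edges are wall edges. The *reduced length* of an edge or of a beam is its length, minus $b$ for each such end that it contains.

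**Step 1: adjusting the lengths.** We move the joints by $O(1/\delta)$, keeping the wall edges perpendicular, so that there are integers $n_e$ with the following properties:

- each inner edge has length $\ell(n_e)$;
- each wall edge has length $\ell(2n_e)/2$;
- each terminal edge has reduced length $n_e+O(\delta)$;
- on each beam, $\sum n_e\equiv3\pmod4$.

Slide each joint $v$ by an amount $d_v$, with $|d_v|\le5/\delta$, along the direction that bisects the directions of its two edges. To first order, this does not change the length of the beam passing through $v$. A beam has $O(1/(\kappa w))$ edges, each with second-order error $O(\delta^{-2}/w)$, and $\kappa w^2\ge\delta^{-4}$. So the length of a beam changes by
$$\sum_v c_vd_v+O(\delta), \tag{5}$$
where the sum runs over its ends situated at joints. Here $|c_v|\le12\delta$, and by (F4) $|c_v|\ge\delta/2$ at an oblique end.

Each joint is an end of only one beam. Using one oblique end of each beam, we can therefore choose numbers $d_v^0$ with $|d_v^0|\le4/\delta$ that put all the reduced lengths of beams within $O(\delta)$ of $3+4\mathbb Z$. By (5), this remains true whenever $|d_v-d_v^0|\le1$ for all $v$.

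Now go along each beam that has joints, starting from its wall end if it has one. By (F4) it has at most one. At each joint in turn, choose $d_v\in[d_v^0-1,d_v^0+1]$ so that the preceding edge has a length of the required form. If that edge is terminal, give it an integer reduced length, with its other endpoint $u$ provisionally displaced by $d_u^0$. These choices are possible because the length has derivative close to $\pm1$ in $d_v$, and consecutive admissible values differ by at most $1$.

The choices on different beams do not depend on each other. Replacing $d_u^0$ by $d_u$ changes the length of a first edge by $O(\delta)$. The lengths of the inner and wall edges of a beam differ from the $n_e$ by $O(\vartheta^2s^2/\kappa)=O(\delta)$ in total. Hence the last edge also has reduced length $n_e+O(\delta)$, with the required congruence. For a beam with one edge there is nothing further to choose.

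**Step 2: the rows.** A horizontal beam receives an upper and a lower row. They pass through $v+(0,W/2)$ and $v-(0,W/2)$ respectively, for each of its joints $v$. Over an inner or terminal edge $e$, each row is an arch of $n_e$ links, convex in the upper row and concave in the lower one. Over a wall edge it is half of a mirror-symmetric arch of $2n_e$ links, so it ends with a vertex on the wall. Vertical beams are treated in the same way.

This defines the rows over inner and wall edges. For terminal edges we must still place the ends.

Let $v$ be a joint. At least one of its edges is inner. By symmetry, assume that its beam is horizontal, that the edge on the right is inner, and that the strut comes from below. Let $p=v-(0,W/2)$, and let $p'=p+(5,0)+O(\delta)$ be the fifth vertex after $p$ on the lower row. As provisional ends for the two rows of the strut take
$$q=p+(\sin\beta,-\cos\beta),\qquad q'=p'+(-\sin\beta,-\cos\beta).$$
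Up to $O(\delta)$, these are the points $v+(\frac52\mp\frac W2,-b)$.

By Step 1, the two points that each arch over a terminal edge $e$ has to join are now at distance $\ell(n_e)+O(\delta)$. Rotating $q$ about $p$, or $q'$ about $p'$, changes this distance at a rate of modulus $\sin\beta+O(\delta)$. A rotation by $O(\delta)$ therefore makes it exactly $\ell(n_e)$. For a beam with one edge we do this at one end only. The points $p,p'$ lie over inner edges, so they are not affected by any of these rotations.

All the rows are now in place, and $|p-q|=|p'-q'|=1$ at each joint. Corresponding vertices of the two rows of a horizontal beam differ by $(0,W)+O(\delta)$, and similarly for a vertical beam. Each link makes an angle $O(1/(\delta w))$ with the corresponding edge of the original frame.

**Step 3: the spacers.** The number of vertices in each row is a multiple of $4$. Group the vertices of the two rows of each beam into consecutive blocks of $4+4$, and insert a spacer in each block by Lemma 5 c). The total number of points is at most a constant times the length of the frame, hence at most $CN_*$.

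**Step 4: the result is a packing.** By (F2), the configuration is locally within $O(\delta)$ of one of two models. The first is a straight double row with its spacers. The second is the same, with a perpendicular double row ending at $q,q'$.

In these models, the only pairs at distance at most $1$ are the links, the spacer contacts, and the pairs $pq$ and $p'q'$. Indeed:

- distinct spacers of one beam are at least $2$ apart;
- the neighbors of $p$ in its row are at distance at least $\sqrt{2-2\sin\beta}>1$ from $q$, and likewise for $p'$ and $q'$;
- the spacers of the strut are at least $\cos\beta+\frac12$ below the lower row;
- the spacers of the horizontal beam are at least $\cos\beta+\frac{\sqrt3}2$ above $q$ and $q'$.

The listed contacts have length exactly $1$ in our configuration, so it is a packing for small $\delta$.

An apex next to a wall is at distance $\cos(\frac\pi3-\frac\vartheta2)>\frac12$ from it. With Lemma 5 a), this shows that all points lie in $Q$, and that each is either on a given side or more than $\frac12$ away from it. So the preimage under $\Pi$ is a packing too.

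**Step 5: stability.** At the points of the spacers, the angles between consecutive contact directions are at most $\pi-c$. Every row vertex touches an apex, at $60^\circ$ from one of its links, on the side facing the other row. There are five kinds of row vertices.

- At an interior vertex of an arch, the outer angle is at most $\pi-\vartheta$. The inner angles are at most $2\pi/3+\vartheta$.
- At a joint, on the row opposite to the strut, the outer angle is at most $\pi-\omega+O(1/(\delta w))$ by (F3). This is less than $\pi-\vartheta$, because $\omega\ge\kappa w\ge\delta^{-4}/w$. The inner angles are at most $2\pi/3+O(\delta)$.
- At $p$, the contact with $q$ makes all angles at most $2\pi/3+O(\delta)$.
- At $q$ and $q'$, the angles are $\pi/3$, $2\pi/3+\beta$ and $\pi-\beta$, up to $O(\delta)$.
- At a vertex on a wall, they are $\pi-\vartheta/2$, $\pi/3$ and $2\pi/3+\vartheta/2$. After reflection in the wall they become $\pi-\vartheta$, $\pi/3$, $\pi/3+\vartheta$ and $\pi/3$.

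So both the packing and its preimage are $(\vartheta/2)$-stable.

Finally, keep $\vartheta$, the $d_v^0$ and all the integers fixed, and repeat the construction for the frame and the square dilated by $1-t$, with $t>0$ small. Every equation that we solved is nondegenerate. We therefore obtain a packing in $(1-t)Q$ that depends continuously on $t$. Dilating it back to $Q$ makes all distances greater than $1$. ∎

*Proof of the upper bound in Theorem 2.* For small $\theta$, apply Proposition 3 with $\kappa=\theta/2$ and $L=1/\kappa$. The resulting periodic packing has density at most $CN_*/L^2\le C\theta\log(1/\theta)$. For the other values of $\theta$, take the triangular lattice. ∎

## 6. Vanishing of the spectral gap

*Proof of Theorem 1 ii).* We have $N_{\max}\le CL^2$. If $C_1$ is large, the range of $N$ is therefore empty unless $L\ge L_0$ and $\kappa\le\kappa_0$. Let $p_1,\dots,p_k$ be the packing of Proposition 3. For large $C_1$ we have $k\le N\le N_{\max}-8k$.

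For any unit vector $v$, each $p_i$ has a contact direction $\nu$ with $v\cdot\nu\ge\sin\kappa>\kappa/2$. Hence for $0<t\le\kappa$, the point $p_i+tv$ is outside $Q$ or at distance less than $1$ from another $p_j$. That is,
$$\{y\in Q:\ |y-p_i|\le\kappa,\ |y-p_j|\ge1\text{ for all }j\ne i\}=\{p_i\}. \tag{6}$$

Let $A_r$ be the set of admissible configurations of $N$ disks with $|x_i-p_i|<r$ for all $i\le k$. We check that $\mu(A_r)>0$. In an admissible configuration of $N_{\max}$ disks, at most $9$ centers are within distance $1$ of any given $p_i$. So $N-k$ of its centers are at distance more than $1$ from all the $p_i$. Add to them a strictly admissible approximation of $(p_1,\dots,p_k)$. This shows that $A_r$ is a nonempty relatively open subset of $Q^N$. Clearly $\mu(A_r)\to0$ as $r\to0$.

To leave $A_r$, the chain must accept a proposal $y$ for some disk $i\le k$. Such a $y$ lies in the compact set
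$$\{y\in Q:\ |y-p_i|\le\kappa+r,\ |y-p_j|\ge1-r\text{ for all }j\ne i\}.$$
By (6), these sets decrease to $\{p_i\}$ as $r\to0$. The probability of leaving $A_r$ in one step is thus at most some $\eta(r)$, uniformly on $A_r$, with $\eta(r)\to0$.

Testing with the indicator function of $A_r$ gives $g\le\eta(r)/(1-\mu(A_r))$. For $X\in A_r$ we also have
$$\|t_h^n(X,\cdot)-\mu\|_{TV}\ge(1-\eta(r))^n-\mu(A_r).$$
Letting $r\to0$ proves both claims. ∎

*Proof of the Corollary.* In both cases $\epsilon$ is small and $N\le\epsilon^{-2}/2\le N_{\max}/2$. By Theorem 1, $g=0$ if $N_*\le N/C_1$, and $g>0$ if $N_*\ge N/c_1$. Write $A=N\epsilon$ and $\lambda=\log(1/\epsilon)$.

a) For $h=\epsilon^{2+2C_1/A}$, formula (1) gives $\epsilon N_*\le1+A/(2C_1)$. This is at most $A/C_1$ when $A\ge2C_1$.

For $h=c^{-1}\epsilon^{2+c/A}$ we have $\log(1+\epsilon^2/h)\le c+c\lambda/A\le2c\lambda/A$. We also have $\log(\epsilon/h)\ge\lambda/2$ if $C$ is large. So $N_*\ge N/(4c)$, and it suffices to take $c\le c_1/4$.

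b) Take $h=M\epsilon\phi/\log(1/\phi)$, and put $x=\epsilon\log(1/\phi)/\phi\le1$. Then $\epsilon^2/h=x/M$, and by concavity
$$x\log(1+1/M)\le\log(1+x/M)\le x/M.$$
For fixed $M$ and small $\phi$, the ratio $\log(\epsilon/h)/\log(1/\phi)$ lies in $[\frac12,2]$. Therefore
$$\tfrac12MN\le N_*\le\frac{2N}{\log(1+1/M)} .$$
A large constant $M$ gives the upper bound on $h_c$, and a small one gives the lower bound. ∎
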